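\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cO}{\mathcal O}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bv}{\mathbf v}
\newcommand{\bA}{\mathbf A}
\newcommand{\bI}{\mathbf I}
\newcommand{\bL}{\mathbf L}
\newcommand{\bZ}{\mathbf Z}

\title{Deterministic Sparse Fast Fourier Algorithms for Non-negative
Vectors with Short or Arbitrary Support}
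\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present deterministic algorithms that reconstruct $\x\in\R^N_+$, $N=2^J$,
from few entries of its discrete Fourier transform without any information
on its support. For vectors of unknown support length $m$, Plonka and
Wannenwetsch achieved $\cO(m\log m\log(N/m))$ operations and
$\cO(m\log(N/m))$ samples. We lower these bounds to $\cO(m\log m)$ operations
and $2m+1$ samples, and obtain a noise-stable variant with $2m+\log_2(N/m)$
samples. Our main result removes the need for a short support. Given a
threshold $T$, it finds $\cO(K)$ indices among which are all $k$ with
$x_k\ge T$, using $\cO(K\log(N/K))$ samples and $\cO(K\log^3K\log(N/K))$
operations. The unknown number $K=\max\{2,\sum_k\min\{1,x_k/T\}\}$ is
essentially bounded by the number of nonzero entries, and every sample may
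carry an arbitrary error of size $T/16$. The number of samples is optimal up
to a factor $\cO(\log\log N)$. A further $\cO(K\log K)$ samples determine the
values of the entries in a stable way.
\end{abstract}

\section{Introduction}

The fast Fourier transform (FFT) computes a vector of length $N$ from its
discrete Fourier transform in $\cO(N\log N)$ operations. If the vector has
only $M\ll N$ significant entries, sparse FFT algorithms reach a much smaller
cost by reading only a part of the data.

Randomized methods are known whose cost is nearly linear in $M$, see
\cite{HIKP}. In particular, $\cO(M\log N)$ samples and $M(\log N)^{\cO(1)}$
operations suffice for a polynomially bounded signal-to-noise ratio
\cite{Kap}. We refer to \cite{CL} for recent results in arbitrary dimension.
These methods fail with positive probability.

Less is known in the deterministic case. Prony's method needs only $2M$
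samples, but it is severely ill-conditioned for clustered supports. All
deterministic sublinear algorithms known to us that provably tolerate noise
for arbitrary supports in $\Z/N\Z$ are at least quadratic in $M$, see
\cite{Iwen,MZIC,LN}. For example, the algorithm of Li and Nakos \cite{LN}
takes $\cO(M^2\log^2N)$ samples and $\cO(M^2\log^3N)$ operations.

Better bounds are available for structured vectors. If the support lies in an
interval of \emph{known} length $m$, then $\cO(m\log m)$ operations suffice
for exact data, and a stabilized version takes $\cO(m\log N)$ operations
\cite{PW16}. For non-negative vectors, Plonka and Wannenwetsch \cite{PW17}
showed that $m$ need not be known. Their algorithm passes through the
periodizations of the vector and takes $\cO(m\log m\log(N/m))$ operations and
$\cO(m\log(N/m))$ samples. The same bounds were obtained for the cosine
transform in \cite{BP}. The approach was extended to arbitrary supports of
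unknown size $M$ in \cite{PWCL,PvW}, at a cost of $\cO(M^2\log N)$ operations.
There the samples form arithmetic progressions, whose step size is selected by
a search aiming at well-conditioned Vandermonde matrices. Letourneau, Langston,
Meister and Lethin \cite{LLML} combine periodizations with random step sizes
and Gaussian filters. Up to doubly logarithmic factors, their randomized
algorithm for non-negative vectors takes $\cO(M\log M\log N)$ samples and
$\cO(M\log^2M\log N)$ operations. It requires bounds for $M$ and for the
dynamic range of the entries.

\medskip

In this paper we improve the result of \cite{PW17} in two directions. First,
we remove the factor $\log(N/m)$ from both of its bounds
(Theorem~\ref{thm:exact}). For noisy data we prove exact support recovery from
$2m+\log_2(N/m)$ samples, which is optimal up to a constant factor
(Theorem~\ref{thm:noisy}).

Second, and this is our main result, we replace the support length by the
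sparsity. For a threshold $T>0$ let
\begin{equation}\label{eq:K}
K:=\max\Big\{2,\ \sum_{k=0}^{N-1}\min\{1,x_k/T\}\Big\}.
\end{equation}
If $\x$ has $M\ge2$ nonzero entries, then $K\le M\le m$, and $K$ can be small
even if $\x$ has full support. For \emph{every} $\x\in\R^N_+$, and without
knowing $K$, we compute $\cO(K)$ indices that include all entries $x_k\ge T$.
This takes $\cO(K\log(N/K))$ noisy samples and $\cO(K\log^3K\log(N/K))$
operations, independently of the dynamic range (Theorem~\ref{thm:locate}).
The values follow from $\cO(K\log K)$ further samples
(Theorem~\ref{thm:values}). For non-negative vectors, the sample bound
$\cO(M\log N)$ of \cite{Kap} and a nearly linear run time are thus attained
deterministically. Compared with \cite{LLML}, we also save a factor $\log M$
in the samples, while our run time has additional powers of $\log M$. In
contrast to \cite{Iwen,MZIC,LN}, we rely on non-negativity and choose the
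samples adaptively.

The remainder of this section collects notation and tools. Section 2 treats
short supports and Section 3 arbitrary non-negative vectors. Section 4
contains lower bounds for the number of samples.

\subsection{Notations}

Let $N=2^J$, $J\ge1$, $\omega_N:=\e^{-2\pi\ii/N}$ and
$\mathbf F_N:=(\omega_N^{kl})_{k,l=0}^{N-1}$. For $\x\in\R^N_+$ put
$\widehat\x:=\mathbf F_N\x$. Indices are always taken modulo the length of the
vector. We write $|\theta|_\T$ for the distance of $\theta\in\R$ from $\Z$.
Inside $\cO$-terms, $\log t$ stands for $\log_2(2+t)$.

Following \cite{PW17}, the \emph{support length} $m$ of $\x$ is the length of
a shortest nonempty cyclic interval $\{\mu,\dots,\mu+m-1\}$ outside of which
$\x$ vanishes, and $\mu$ is a \emph{first support index}. The
\emph{periodizations} $\x^{(j)}\in\R_+^{2^j}$, $0\le j\le J$, have the entries
\[
x^{(j)}_s:=\sum_{k\equiv s\ (\mathrm{mod}\ 2^j)}x_k .
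\]
Their support lengths satisfy $m_j\le m$. Since
$\omega_{2^j}=\omega_N^{2^{J-j}}$, we have, as in \cite[Lemma 2.1]{PW16},
\begin{equation}\label{eq:per}
\mathbf F_{2^j}\x^{(j)}=(\widehat x_{2^{J-j}k})_{k=0}^{2^j-1}.
\end{equation}

\emph{Noisy data} are values $\widehat y_k=\widehat x_k+\varepsilon_k$ with
arbitrary errors $|\varepsilon_k|\le\delta$. We only read samples with
$0\le k\le N/2$, replace $\widehat y_0$ and $\widehat y_{N/2}$ by their real
parts, and set $\widehat y_{-k}:=\overline{\widehat y_k}$. This preserves the
error bound. The vectors
$\y^{(j)}:=\mathbf F_{2^j}^{-1}(\widehat y_{2^{J-j}k})_{k=0}^{2^j-1}$ are then
real, and Parseval's identity gives
\begin{equation}\label{eq:pars}
\|\y^{(j)}-\x^{(j)}\|_2\le\delta .
\end{equation}

We count exact arithmetic operations and comparisons, operations on integers
with $\cO(J)$ bits, and evaluations of roots of unity at unit cost. As in
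\cite{PW16}, Algorithm~\ref{alg:exact} also evaluates the argument of one
complex number. Vectors are returned as lists of indices and values. We use
three classical results.

\begin{itemize}
\item[(P)] \emph{Polynomial arithmetic} \cite[Chapters 2, 3]{Pan}. Given
complex numbers $\zeta_1,\dots,\zeta_t$ with $t=\cO(n)$, a polynomial of degree
$\cO(n)$ can be evaluated at all $\zeta_i$ in $\cO(n\log n+t\log^2t)$
operations. The same bound holds for computing the sums $\sum_ic_i\zeta_i^p$,
$0\le p\le n$.

\item[(T)] \emph{Toeplitz matrices.} For a Hermitian positive definite
Toeplitz matrix $\mathbf H$ of order $n$, the first column
$\z=(z_p)_{p=0}^{n-1}$ of $\mathbf H^{-1}$ can be computed in
$\cO(n\log^2n)$ operations \cite{AG}. The Gohberg--Semencul formula \cite{GS}
states that
\[
\mathbf H^{-1}=z_0^{-1}\big(\bL(\z)\bL(\z)^*-\bL(\z')\bL(\z')^*\big),\qquad
\z':=(0,\overline z_{n-1},\dots,\overline z_1)^{\mathsf T},
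\]
where $\bL(\z)$ is the lower triangular Toeplitz matrix with first column $\z$.

\item[(S)] \emph{Large sieve inequality} \cite{MV}. If
$|\theta_s-\theta_t|_\T\ge1/n$ for $s\ne t$ and $p$ runs through $P$
consecutive integers, then
$\sum_s|\sum_pc_p\e^{2\pi\ii p\theta_s}|^2\le(P+n)\sum_p|c_p|^2$.
\end{itemize}

\section{Sparse FFT for non-negative vectors with short support}

Let $\x\ne\mathbf 0$ and $n=2^\ell$ with $1\le\ell<J$. Suppose that
$\x^{(\ell)}$ has support length $m_\ell\le n/2$ and first support index $\mu$.
We set
\begin{equation}\label{eq:V}
\bv:=(x^{(\ell)}_{\mu+r})_{r=0}^{m_\ell-1},\qquad
V(z):=\sum_{r=0}^{m_\ell-1}v_rz^r .
\end{equation}
A vector is called \emph{the block $\bv$ at position $\mu'$} if it has the
entry $v_r$ at the index $\mu'+r$, $0\le r<m_\ell$, and vanishes elsewhere.

If $\x$ is known to be such a block, its position can be found from one exact
sample, or from one noisy sample per level \cite{PW16}. We show that for
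non-negative vectors, suitable samples of this kind also decide
\emph{whether} $\x$ is such a block. This makes the FFTs on the remaining
levels in \cite{PW17} unnecessary.

\subsection{Exact Fourier data}

\begin{lemma}\label{lem:cert}
We have $|\widehat x_1|=|V(\omega_N)|$ if and only if $\x$ is the block $\bv$
at some position $\mu'$. In this case $V(\omega_N)\ne0$ and
$\omega_N^{\mu'}=\widehat x_1/V(\omega_N)$.
\end{lemma}

\begin{proof}
Each $k$ with $x_k>0$ satisfies $k\equiv\mu+r(k)\pmod n$ for a unique
$r(k)\in\{0,\dots,m_\ell-1\}$. Summing over such indices, we have
\[
|\widehat x_1|^2=\sum_{k,l}x_kx_l\cos\frac{2\pi(k-l)}N,\qquad
|V(\omega_N)|^2=\sum_{k,l}x_kx_l\cos\frac{2\pi(r(k)-r(l))}N .
\]
Let $d\in(-N/2,N/2]$ represent $k-l$ modulo $N$. Since
$d\equiv r(k)-r(l)\pmod n$ and $|r(k)-r(l)|<n/2$, either $d=r(k)-r(l)$ or
$|d|>|r(k)-r(l)|$. Thus no term of the first sum exceeds the corresponding
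term of the second. All terms agree if and only if $k-r(k)$ has the same
residue $\mu'$ modulo $N$ for all $k$, that is, if $\x$ is the block $\bv$ at
$\mu'$. Then $\widehat x_1=\omega_N^{\mu'}V(\omega_N)$. Finally, all terms of
the second sum are positive because $n/2\le N/4$.
\end{proof}

\begin{algorithm}[Short support, exact data]\label{alg:exact}\ \\
\textbf{Input:} access to $\widehat\x$.\\
If $\widehat x_0=0$, return $\mathbf 0$. Otherwise, for $\ell=1,\dots,J$ do:
\begin{enumerate}
\item Compute $\x^{(\ell)}$ from \eqref{eq:per} by an inverse FFT. If
$\ell=J$, return it.
\item If $m_\ell\le2^{\ell-1}$ and $|\widehat x_1|^2=|V(\omega_N)|^2$, find
$\mu'$ from $\omega_N^{\mu'}=\widehat x_1/V(\omega_N)$ and return the block
$\bv$ at position $\mu'$.
\end{enumerate}
\textbf{Output:} $\x$.
\end{algorithm}

\begin{theorem}\label{thm:exact}
Algorithm~\ref{alg:exact} recovers every $\x\in\R^N_+$ of unknown support
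length $m$ from at most $2m+1$ samples in $\cO(m\log m)$ operations.
\end{theorem}

\begin{proof}
The output is correct by Lemma~\ref{lem:cert}. If $2^\ell\ge2m$, then
$\x^{(\ell)}$ consists of the $m$ entries in the support interval of $\x$,
followed cyclically by at least $m$ zeros. This is its only longest run of
zeros. Hence $m_\ell=m$, the vector $\x$ is the block $\bv$, and the algorithm
stops. The last FFT therefore has length $n<4m$, and all passes together cost
$\cO(n\log n)$ operations. The samples used are $\widehat x_1$ and
$\widehat x_{pN/n}$ for $0\le p\le n/2\le2m-1$.
\end{proof}

\subsection{Noisy Fourier data}

Assume now that all nonzero entries of $\x$ are at least $T>0$ and that
$\delta\le T/3$. The nonzero entries of all periodizations are then at least
$T$ as well. By \eqref{eq:pars}, $x^{(\ell)}_s>0$ if and only if
$y^{(\ell)}_s\ge T/2$. So $m_\ell$ and $\mu$ are still known exactly.

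To approximate $V$ with an error independent of $m_\ell$, we use a window of
de la Vall\'ee Poussin type,
\[
W(z)=\sum_{r=1-n/2}^{n-1}w_rz^r:=\frac2n\Big(\sum_{\alpha=0}^{n-1}z^\alpha\Big)
\Big(\sum_{\beta=0}^{n/2-1}z^{-\beta}\Big),\qquad
\widetilde V(z):=\sum_{r=1-n/2}^{n-1}w_r\,y^{(\ell)}_{\mu+r}\,z^r .
\]

\begin{lemma}\label{lem:lift}
Let $\ell\le j<J$, and let $\x^{(j)}$ be the block $\bv$ at position $\mu_j$.
Put $z_j:=\omega_{2^{j+1}}$ and $d_j:=z_j^{-\mu_j}\widehat y_{2^{J-j-1}}$.
\begin{itemize}
\item[(a)] If $|d_j-\widetilde V(z_j)|\le T$, then $\x^{(j+1)}$ is the block
$\bv$ at $\mu_j$.
\item[(b)] If $|d_j+\widetilde V(z_j)|\le T$, then $\x^{(j+1)}$ is the block
$\bv$ at $\mu_j+2^j$.
\item[(c)] If neither inequality holds, then $2^{j+1}<4m$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $w_r=1$ for $0\le r<m_\ell$, and $x^{(\ell)}_{\mu+r}=0$ for all other
$r\in[1-n/2,n-1]$. For $|z|=1$, the Cauchy--Schwarz inequality and Parseval's
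identity for the two factors of $W$ therefore give
\[
|\widetilde V(z)-V(z)|
=\Big|\frac1n\sum_{p=0}^{n-1}\varepsilon_{pN/n}\,\omega_n^{-p\mu}\,
W(z\omega_n^{-p})\Big|
\le\delta\cdot\frac2n\sqrt n\sqrt{n/2}=\sqrt2\,\delta .
\]
By non-negativity, $\x^{(j+1)}$ is the sum of a block $\bv'\ge\mathbf 0$ at
$\mu_j$ and a block $\bv''\ge\mathbf 0$ at $\mu_j+2^j$, where
$\bv'+\bv''=\bv$. Let $V',V''$ be their polynomials as in \eqref{eq:V}. By
\eqref{eq:per}, $d_j$ differs from $V'(z_j)-V''(z_j)$ by at most $\delta$.
Thus $d_j-\widetilde V(z_j)$ and $d_j+\widetilde V(z_j)$ differ from
$-2V''(z_j)$ and $2V'(z_j)$, respectively, by at most $(1+\sqrt2)\delta<T$.

If $\bv''\ne\mathbf 0$, then
\[
|V''(z_j)|^2=\sum_{r,r'}v''_rv''_{r'}\cos\frac{2\pi(r-r')}{2^{j+1}}\ge T^2,
\]
since $|r-r'|<2^{j-1}$ makes all cosines positive. Hence the inequality in (a)
holds if and only if $\bv''=\mathbf 0$. Likewise, the inequality in (b) holds
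if and only if $\bv'=\mathbf 0$. In case (c) both blocks are nonzero. Then
$\x^{(j+1)}$ has two nonzero entries at a cyclic distance
$2^j-|r-r'|>2^{j-1}$, so that $m\ge m_{j+1}>2^{j-1}$.
\end{proof}

\begin{algorithm}[Short support, noisy data]\label{alg:noisy}\ \\
\textbf{Input:} access to $\widehat\y$, threshold $T$. Start with $\ell:=1$.
\begin{enumerate}
\item Compute $\y^{(\ell)}$, and let $\mathbf u$ arise from it by setting all
entries below $T/2$ to zero. If $\mathbf u=\mathbf 0$, return $\mathbf 0$. If
$\ell=J$, return $\mathbf u$.
\item Read off $m_\ell$ and $\mu$ from $\mathbf u$. If $m_\ell>2^{\ell-1}$,
increase $\ell$ by one and go to step 1.
\item Set $\mu_\ell:=\mu$. For $j=\ell,\dots,J-1$ apply Lemma~\ref{lem:lift}.
In case (a) set $\mu_{j+1}:=\mu_j$, and in case (b) set
$\mu_{j+1}:=\mu_j+2^j$. In case (c) set $\ell:=j+1$ and go to step 1.
\item Return the block $(u_{\mu+r})_{r=0}^{m_\ell-1}$ at position $\mu_J$.
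\end{enumerate}
\textbf{Output:} $\x'\in\R_+^N$.
\end{algorithm}

\begin{theorem}\label{thm:noisy}
Let $\x\in\R^N_+$ have unknown support length $m$, let its nonzero entries be
at least $T$, and let $\delta\le T/3$. Then the output $\x'$ of
Algorithm~\ref{alg:noisy} has the same support as $\x$, and
$\|\x-\x'\|_2\le\delta$. The algorithm takes at most $2m+\log_2(N/m)$ samples
and $\cO(m\log m+\log^2m\,\log(N/m))$ operations.
\end{theorem}

\begin{proof}
Correctness and the error bound follow from Lemma~\ref{lem:lift} and
\eqref{eq:pars}. Whenever $\ell$ is increased, in step 2 or in step 3, its new
value satisfies $2^\ell<4m$. Let $n=2^\ell$ be the last FFT length. All
earlier samples are among the at most $2m$ samples $\widehat y_{pN/n}$,
$0\le p\le n/2$. The last pass reads at most $J-\ell$ further samples, and
$n\ge m$.

The FFTs cost $\cO(m\log m)$ operations. In step 3 we compute the values
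$\widetilde V(z_j)$ in groups of $\lceil2^\ell/\ell\rceil$, starting a group
when it is first needed. By (P), a group costs $\cO(\ell2^\ell)$ operations.
A pass that tests $t$ levels thus costs $\cO(\ell2^\ell+t\ell^2)$. No level is
tested twice, so the total is $\cO(m\log m+\log^2m\log N)$. This is the stated
bound, since $\log^3m=\cO(m\log m)$.
\end{proof}

\section{Sparse FFT for arbitrary non-negative vectors}

In this section $\x\in\R^N_+$ is arbitrary, $T>0$ and $\delta\le T/16$. Since
$t\mapsto\min\{1,t/T\}$ is subadditive, the number $K$ in \eqref{eq:K}
satisfies
\begin{equation}\label{eq:Kj}
\sum_s\min\{1,x^{(j)}_s/T\}\le K,\qquad j=0,\dots,J .
\end{equation}

As in \cite{PW17,PWCL,LLML}, we pass from each periodization to the next. Like
\cite{LLML}, we only keep a list of candidates for the large entries. Every
candidate has two successors on the next level, so the list has to be thinned
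out again, and we want to spend only $\cO(K)$ samples on this. There are two
difficulties. A fixed filter of length $\cO(K)$ lets very large entries leak
into the other positions. We therefore use a test that adapts to the data.
Further, the candidates have to be spread over the unit circle without
randomness and without inspecting all pairs of them.

\subsection{A test for large entries}

Fix a level $j$, an odd integer $\sigma$, and a power of two $n\ge2$. Write
$u_s:=x^{(j)}_s$ and $\theta_s:=\sigma s/2^j$, and consider the unit vectors
$\ba(\theta):=n^{-1/2}(\e^{-2\pi\ii p\theta})_{p=0}^{n-1}$. By \eqref{eq:per},
\[
\bA:=\frac1n\big(\widehat x_{2^{J-j}\sigma(p-p')}\big)_{p,p'=0}^{n-1}
=\sum_su_s\,\ba(\theta_s)\ba(\theta_s)^*
\]
is a positive semidefinite Toeplitz matrix. Let $\widetilde\bA$ be the
Hermitian Toeplitz matrix formed in the same way from $\widehat\y$. It requires
at most $n$ samples. The entries of $\widetilde\bA-\bA$ are bounded by
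$\delta/n$, so $\|\widetilde\bA-\bA\|_2\le\delta$ and $\widetilde\bA+T\bI$ is
positive definite. We define
\[
f(\theta):=1-T\,\ba(\theta)^*(\bA+T\bI)^{-1}\ba(\theta),\qquad
\widetilde f(\theta):=1-T\,\ba(\theta)^*(\widetilde\bA+T\bI)^{-1}\ba(\theta).
\]
The quadratic form appearing here is that of Capon's spectral estimator
\cite{Capon}, that is, the reciprocal of a regularized Christoffel function,
cf.\ \cite{PBV}. The limit of $f$ for $T\to0$ is studied in \cite{CHKW}.

Let $B:=16n$. We assign the index $s$ to the \emph{cell}
$h(s):=\lfloor B\theta_s+1/2\rfloor\bmod B$. A cell $h\in\{0,\dots,B-1\}$ is
called \emph{marked} if $\widetilde f(h/B)\ge3/10$.

\begin{lemma}\label{lem:test}
If $u_s\ge T$, then $h(s)$ is marked. At most $80K$ cells are marked, and they
can be computed in $\cO(n\log^2n)$ operations.
\end{lemma}

\begin{proof}
The resolvent identity gives
\begin{equation}\label{eq:pert}
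|\widetilde f(\theta)-f(\theta)|
\le T\cdot\frac1{T-\delta}\cdot\delta\cdot\frac1T\le\frac1{15}.
\end{equation}
Since $\bA\succeq u_s\ba(\theta_s)\ba(\theta_s)^*$ and inversion reverses the
order of positive definite matrices,
\begin{equation}\label{eq:mono}
\ba(\theta_s)^*(\bA+T\bI)^{-1}\ba(\theta_s)\le\frac1{u_s+T}.
\end{equation}
Thus $u_s\ge T$ implies $f(\theta_s)\ge1/2$. The function
$f(\theta)=\ba(\theta)^*\bA(\bA+T\bI)^{-1}\ba(\theta)$ is a trigonometric
polynomial of degree less than $n$ with values in $[0,1]$. Bernstein's
inequality for $f-1/2$ yields $|f'|\le\pi n$. As
$|\theta_s-h(s)/B|_\T\le1/(32n)$, we obtain
\[
\widetilde f(h(s)/B)\ge\frac12-\frac\pi{32}-\frac1{15}>\frac3{10}.
\]

Next, $\sum_{h=0}^{B-1}\ba(h/B)\ba(h/B)^*=16\,\bI$. With \eqref{eq:mono} and
\eqref{eq:Kj} it follows that
\begin{align*}
\sum_{h=0}^{B-1}f(h/B)&=16\operatorname{tr}\big(\bA(\bA+T\bI)^{-1}\big)
=16\sum_su_s\,\ba(\theta_s)^*(\bA+T\bI)^{-1}\ba(\theta_s)\\
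&\le16\sum_s\frac{u_s}{u_s+T}\le16K .
\end{align*}
All terms on the left are non-negative. By \eqref{eq:pert}, each marked cell
contributes at least $1/5$. Hence there are at most $80K$ marked cells.

For the computation we proceed as in \cite{Mus}. The coefficients of
$\widetilde f$ are given by the sums along the diagonals of the Hermitian
matrix $(\widetilde\bA+T\bI)^{-1}$, to which we apply (T). The sum along the
$d$-th subdiagonal of $\bL(\z)\bL(\z)^*$ equals
$\sum_{i=0}^{n-1-d}(n-d-i)z_{i+d}\overline z_i$. These sums form the
correlation of $((n-i)z_i)_i$ with $\z$, and similarly for $\z'$. Both
correlations are computed by FFT, and one more FFT gives all values
$\widetilde f(h/B)$.
\end{proof}

\subsection{Choice of the step size}

Lemma~\ref{lem:test} bounds the number of marked cells. To bound the number of
candidates in them, we need a step size $\sigma$ for which few candidates
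share a cell. A random odd $\sigma$ has this property \cite{DHKP}. Raman
\cite{Raman} fixed the bits of such a multiplier by conditional expectations,
at a cost quadratic in the number of candidates. We carry out this selection
in nearly linear time, using a decomposition into heavy paths, cf.\ \cite{ST}.
The weights and the several scales in the next lemma are needed in
Section~\ref{sec:values}.

For an integer $d\ne0$, let $2^{\nu(d)}$ be the largest power of two dividing
$d$. The \emph{tree} of a nonempty set $S\subseteq\{0,\dots,2^j-1\}$ has the
root $S$ and the singletons as leaves. A node $U$ with $|U|\ge2$ carries the
largest number $\nu(U)$ such that all its elements are congruent modulo
$2^{\nu(U)}$. Its children are its two residue classes modulo $2^{\nu(U)+1}$.

\begin{lemma}\label{lem:sigma}
Let $S\subseteq\{0,\dots,2^j-1\}$ with $|S|=L\ge1$ be given together with its
tree and with weights $w_s\ge0$. Let $n$ be a power of two with
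$\max\{2,L\}\le n\le2^j$, let $\mathcal B\subseteq\{2,4,8,\dots,n\}$ be
nonempty, and let
\[
\varphi(\theta):=\sum_{B\in\mathcal B}c_B\,\mathbf 1[\,|\theta|_\T<1/B\,],
\qquad c_B\ge0 .
\]
Then $\cO(|\mathcal B|\,L\log^3n)$ operations suffice to find an odd $\sigma$
with
\[
\Phi(\sigma):=\sum_{s\in S}w_s\sum_{t\in S\setminus\{s\}}
\varphi\Big(\frac{\sigma(s-t)}{2^j}\Big)
\le2L\Big(\sum_{s\in S}w_s\Big)\sum_{B\in\mathcal B}\frac{c_B}B .
\]
\end{lemma}

\begin{proof}
\emph{1. Conditional expectations.} Let $\sigma$ be uniformly distributed on
the odd residues modulo $2^j$. Fix $d=s-t\ne0$ and $B\in\mathcal B$, and put
$D:=2^j/B$. Condition on $\sigma\equiv\tau\pmod{2^i}$, where $\tau$ is odd and
$1\le i\le j$. Then $\sigma d\bmod2^j$ is uniformly distributed on the
$2^{j-q}$ residues that are congruent to $\tau d$ modulo $2^q$, where
$q:=\min\{i+\nu(d),j\}$. Since $q>\nu(d)$, the class of $\tau d$ modulo $2^q$
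is nonzero. It therefore meets the interval $(-D,D)$ in exactly $2D/2^q$
points if $2^q\le D$. Otherwise $2^q\ge2D$, and it meets this interval at most
once. Hence
\begin{equation}\label{eq:cond}
\mathbb P\Big(\Big|\frac{\sigma d}{2^j}\Big|_\T<\frac1B\ \Big|\
\sigma\equiv\tau\ (\mathrm{mod}\ 2^i)\Big)=
\begin{cases}
2/B,&2^q\le D,\\
2^{q-j}\,\mathbf 1[\operatorname{dist}(\tau d,2^q\Z)<D],&2^q>D .
\end{cases}
\end{equation}
For $i=1$ the condition is void and $q=\nu(d)+1$. The second case then gives
zero, because the distance is $2^{q-1}\ge D$. Thus $\mathbb E\,\Phi$ satisfies
the asserted bound.

In step $i=2,\dots,j$ we extend $\sigma\bmod2^{i-1}$ to a residue $\tau$ modulo
$2^i$, choosing among the two candidates one with the smaller conditional
expectation of $\Phi$. The final $\sigma$ satisfies
$\Phi(\sigma)\le\mathbb E\,\Phi$. By \eqref{eq:cond}, a pair contributes the
same amount for both candidates if $i+\nu(d)>j$ or if
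$2^{i+\nu(d)}\le2^j/n$. So in step $i$ it suffices to add up \eqref{eq:cond},
with the factors $w_sc_B$, over the pairs with
\[
q=i+\nu(d)\in\mathcal Q:=\{j-\log_2n+1,\dots,j\}.
\]

\emph{2. Grouping the pairs.} Denote the children of an inner node $U$ by
$U^+$ and $U^-$, where $|U^-|\le|U^+|$. Every unordered pair is of the form
$\{s,t\}$ with $s\in U^-$, $t\in U^+$ for exactly one $U$, and then
$\nu(s-t)=\nu(U)$. Each element lies in at most $\log_2L$ of the sets $U^-$,
so
\begin{equation}\label{eq:light}
\sum_U|U^-|\le L\log_2L .
\end{equation}
Passing repeatedly from $U$ to $U^+$ leads to a leaf $t_U$. The nodes with the
same leaf $t_U=t_0$ form a path. For each leaf $t_0$ and each
$q\in\mathcal Q$ we keep a balanced search tree, in which an element $t$ is
stored with its weight under the key
\[
\kappa(t):=\sigma(t-t_0)\bmod2^q .
\]
Initially it contains only $t_0$. With subtree sums, an insertion, or a query
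for the number and total weight of the keys in a cyclic interval, takes
$\cO(\log L)$ operations.

\emph{3. The computation.} We process the pairs $(U,q)$, $q\in\mathcal Q$, in
the order of increasing $i:=q-\nu(U)$. For $s\in U^-$ we have
$\nu(s-t_U)=\nu(U)$. Hence the key of $s$ for $(t_U,q)$ depends only on
$\sigma\bmod2^i$, and it is known from the start if $i\le1$. We insert $U^-$
into the search tree of $(t_U,q)$ directly after step $i$, or at the start if
$i\le1$.

Now let $i\ge2$ and $q-\nu(U)=i$. The set $U^+$ consists of $t_U$ and of the
sets $U_1^-$ for the nodes $U_1$ on the same path with $\nu(U_1)>\nu(U)$.
Therefore, at the beginning of step $i$, the search tree of $(t_U,q)$ contains
exactly $U^+$. For either candidate $\tau$, for $s\in U^-$ and for $t\in U^+$
we have
\[
\tau(s-t)\equiv\tau(s-t_U)-\kappa(t)\pmod{2^q}.
\]
For given $s$, $\tau$ and $B$ with $2^q>D$, one interval query thus yields
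\[
\sum_{t\in U^+}(w_s+w_t)\,
\mathbf 1[\operatorname{dist}(\tau(s-t),2^q\Z)<D].
\]
These sums are all that step $i$ requires. A step to which no pair $(U,q)$
belongs is skipped, and its bit remains zero. By \eqref{eq:light} there are
$\cO(|\mathcal B|\,|\mathcal Q|\,L\log L)$ queries and insertions in total.
Sorting the pairs $(U,q)$ costs $\cO(L\log^2n)$ operations, and the assertion
follows.
\end{proof}

\subsection{Locating the large entries}

On each level we distinguish two cases. If the candidates make up a fixed
fraction of all indices, we can afford an inverse FFT. Otherwise we combine
the two lemmas above.

\begin{algorithm}[Location of the large entries]\label{alg:locate}\ \\
\textbf{Input:} access to $\widehat\y$, threshold $T$.\\
Set $S_0:=\{0\}$. For $j=1,\dots,J$ do:
\begin{enumerate}
\item If $S_{j-1}=\emptyset$, return $\emptyset$. Otherwise set
$C:=S_{j-1}\cup(S_{j-1}+2^{j-1})$, and let $n$ be the least power of two with
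$n\ge|C|$.
\item \textbf{Case 1:} $16n>2^j$. Compute $\y^{(j)}$ and set
$S_j:=\{s\in C:\ y^{(j)}_s\ge T/2\}$.

\textbf{Case 2:} $16n\le2^j$. Find $\sigma$ by Lemma~\ref{lem:sigma} for the
set $C$, with $16n$ in place of $n$, $\mathcal B=\{16n\}$, $c_{16n}=1$ and unit
weights. Compute the marked cells by Lemma~\ref{lem:test} and set
$S_j:=\{s\in C:\ h(s)\text{ is marked}\}$.
\end{enumerate}
\textbf{Output:} $S:=S_J$.
\end{algorithm}

\begin{theorem}\label{thm:locate}
Let $\x\in\R^N_+$ be arbitrary, let $\delta\le T/16$, and let $K$ be the
unknown number in \eqref{eq:K}. Algorithm~\ref{alg:locate} returns a set $S$
with
\[
\{k:\ x_k\ge T\}\subseteq S,\qquad|S|\le92K .
\]
It takes $\cO(K\log(N/K))$ samples and $\cO(K\log^3K\,\log(N/K))$ operations.
\end{theorem}

\begin{proof}
We show by induction that $S_j$ contains all $s$ with $x^{(j)}_s\ge T$ and that
$|S_j|\le92K$. This is clear for $j=0$. If $x^{(j)}_s\ge T$, then
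$x^{(j-1)}_{s\bmod2^{j-1}}\ge T$ by non-negativity, and hence $s\in C$. The
index $s$ is kept in Case 1 by \eqref{eq:pars} and in Case 2 by
Lemma~\ref{lem:test}.

In Case 1, every $s\in S_j$ has $x^{(j)}_s\ge7T/16$, so $|S_j|\le3K$ by
\eqref{eq:Kj}. In Case 2, two indices in the same cell satisfy
$|\theta_s-\theta_t|_\T<1/(16n)$. By Lemma~\ref{lem:sigma}, the set $C$
contains at most $|C|^2/(16n)\le|S_{j-1}|/8$ unordered pairs of this kind. A
cell with $c$ candidates contains $\binom c2\ge c-1$ such pairs. Summing over
the marked cells gives
\begin{equation}\label{eq:rec}
|S_j|\le80K+\tfrac18|S_{j-1}|\le92K .
\end{equation}

The tree of $C$ arises from that of $S_{j-1}$ by splitting every leaf. The
tree of $S_j$ is then obtained by deleting leaves and contracting nodes with
one child. Both updates take $\cO(|C|)$ operations. Put
$K_j:=\min\{2^j,K\}$. We always have $n=\cO(K)$, so $2^j=\cO(K_j)$ in Case 1
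and $n=\cO(K_j)$ in Case 2. Level $j$ therefore takes $\cO(K_j)$ samples and
$\cO(K_j\log^3K)$ operations. Finally,
$\sum_{j=1}^JK_j=\cO(K\log(N/K))$.
\end{proof}

\subsection{Computing the values}\label{sec:values}

Let $S$ be the set just found, and assume that a bound $0<\delta\le T/16$ for
the noise is given. For exact data, $\delta$ is the desired accuracy. As in
\cite{LLML}, we set up a linear system close to the identity and solve it by a
Neumann series. We construct this system deterministically by the
multiplicative weights method, see \cite{AHK}.

Let $L:=|S|\ge1$, let $n$ be the least power of two with $n\ge64L$, and
suppose that $n\le N$. The normalized Fej\'er kernel
\[
g(\theta):=\sum_{|p|<2n}\gamma_p\e^{2\pi\ii p\theta}
=\Big(\frac{\sin2\pi n\theta}{2n\sin\pi\theta}\Big)^2,\qquad
\gamma_p:=\frac{2n-|p|}{4n^2},
\]
satisfies $g(0)=1$, $g(1/2)=0$, $\sum_p\gamma_p^2\le1/(2n)$ and
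\begin{equation}\label{eq:fejer}
0\le g(\theta)\le\min\{1,(4n|\theta|_\T)^{-2}\}.
\end{equation}
Let $\varphi$ be the function in Lemma~\ref{lem:sigma} with
$\mathcal B=\{2,4,8,\dots,n\}$ and $c_B=(B/n)^2$. Then $\sum_Bc_B/B<2/n$, and
$\varphi(\theta)\ge1$ for $|\theta|_\T<1/n$. Moreover $g\le\varphi$, because
\eqref{eq:fejer} gives $g(\theta)\le c_B$ for $1/(2B)\le|\theta|_\T<1/B$.

We start with weights $w_s=1$ and perform $R:=\lceil4\log_2(2L)\rceil$ rounds.
In round $r$ we find $\sigma_r$ by Lemma~\ref{lem:sigma} with $j=J$, put
\begin{equation}\label{eq:W}
W_r:=\Big\{s\in S:\ \sum_{t\in S\setminus\{s\}}
\varphi\big(\sigma_r(s-t)/N\big)\le\tfrac12\Big\},
\end{equation}
and double the weights of all $s\in S\setminus W_r$. Let $R_s$ be the number
of rounds with $s\in W_r$.

Since $\Phi(\sigma_r)\le(4L/n)\sum_sw_s\le\frac1{16}\sum_sw_s$, the set
$S\setminus W_r$ carries at most $1/8$ of the total weight before the
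doubling. The final weight of $s$ therefore satisfies
$2^{R-R_s}\le L(9/8)^R\le2^{R/4}2^{R/4}$, that is,
\begin{equation}\label{eq:Rs}
R_s\ge R/2\qquad\text{for all }s\in S .
\end{equation}
For $s\in S$ and $0\le t<N$ we now define the real numbers
\begin{equation}\label{eq:b}
b_s:=\frac1{R_s}\sum_{r:\,s\in W_r}\ \sum_{|p|<2n}\gamma_p\,
\omega_N^{-p\sigma_rs}\,\widehat y_{p\sigma_r},\qquad
G_{s,t}:=\frac1{R_s}\sum_{r:\,s\in W_r}g\Big(\frac{\sigma_r(s-t)}N\Big).
\end{equation}
Inserting $\widehat y_k=\sum_tx_t\omega_N^{kt}+\varepsilon_k$ gives
$\bb=\mathbf G\x+\boldsymbol\xi$, where $\boldsymbol\xi$ is formed like $\bb$
with $\varepsilon_k$ in place of $\widehat y_k$. As $G_{s,s}=1$, the columns of
$\mathbf G$ indexed by $S$ form a matrix $\bI+\bZ$, where $\bZ$ has zero
diagonal.

\begin{lemma}\label{lem:system}
We have $\|\bZ\|_1\le1/2$, $\|\bZ\|_2\le1/2$, $\|\mathbf G\|_1\le5$ and
$\|\boldsymbol\xi\|_2\le\sqrt{10}\,\delta$.
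\end{lemma}

\begin{proof}
By \eqref{eq:W} and $g\le\varphi$, all row sums of $\bZ$ are at most $1/2$.
Further, \eqref{eq:W} implies
\begin{equation}\label{eq:sep}
|\sigma_r(s-t)/N|_\T\ge1/n\qquad(s\in W_r,\ t\in S\setminus\{s\}).
\end{equation}
Fix $r$ and $t$, and order the points $\sigma_rs/N$, $s\in W_r\setminus\{t\}$,
on either side of $\sigma_rt/N$ by their distance from it. The $i$-th point on
each side has distance at least $i/n$ if $t\in S$, and at least $(i-1)/n$ in
any case. By \eqref{eq:fejer}, the sum of $g(\sigma_r(s-t)/N)$ over these $s$
is at most $2\sum_{i\ge1}(4i)^{-2}<1/4$ for $t\in S$, and at most $9/4$ for
$t\notin S$. With \eqref{eq:Rs} we obtain the two bounds for the column sums.
It follows that $\|\bZ\|_2\le(\|\bZ\|_1\|\bZ\|_\infty)^{1/2}\le1/2$.

Finally, (S) and \eqref{eq:sep} give for each $r$
\[
\sum_{s\in W_r}\Big|\sum_{|p|<2n}\gamma_p\,\omega_N^{-p\sigma_rs}\,
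\varepsilon_{p\sigma_r}\Big|^2\le5n\cdot\frac{\delta^2}{2n}=\frac52\,\delta^2 .
\]
By \eqref{eq:Rs} and the triangle inequality,
$\|\boldsymbol\xi\|_2\le\frac2R\cdot R\sqrt{5/2}\,\delta=\sqrt{10}\,\delta$.
\end{proof}

\begin{algorithm}[Values of the large entries]\label{alg:values}\ \\
\textbf{Input:} access to $\widehat\y$, the set $S$ with its tree, the bound
$\delta$.
\begin{enumerate}
\item If $S=\emptyset$, return $\mathbf 0$. If $n>N$, let $\z$ be the
restriction of $\y^{(J)}$ to $S$ and go to step 4.
\item Compute $\sigma_r$ and $W_r$ for $r=1,\dots,R$, and then $\bb$ by
\eqref{eq:b}.
\item Let $I\ge1$ be minimal with $2^{1-I}\|\bb\|_2\le\delta/2$, and compute
$\z:=\sum_{i=0}^{I-1}(-\bZ)^i\bb$.
\item Set $x'_s:=\max\{z_s,0\}$ for $s\in S$ and $x'_s:=0$ otherwise.
\end{enumerate}
\textbf{Output:} $\x'\in\R^N_+$.
\end{algorithm}

\begin{theorem}\label{thm:values}
Let $\x\in\R^N_+$ and $0<\delta\le T/16$. Put $\eta:=\sum_{k:\,x_k<T}x_k$ and
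$\Gamma:=\|\x\|_1/\delta$. Applied to the output of
Algorithm~\ref{alg:locate}, Algorithm~\ref{alg:values} takes $\cO(K\log K)$
samples and $\cO(K\log^3K\,(\log^2K+\log\Gamma))$ operations, and
\[
\|\x-\x'\|_2\le11\eta+7\delta,\qquad
\|\x-\x'\|_1\le11\eta+7\sqrt{|S|}\,\delta .
\]
In particular, let $\x$ have an unknown number $M\ge1$ of nonzero entries, all
at least $T$. Then $\cO(M\log N)$ samples are used in total,
$\|\x-\x'\|_2\le7\delta$, and the support of $\x$ equals
$\{k:\ x'_k\ge T/2\}$.
\end{theorem}

\begin{proof}
Write $\x=\x_S+\x_{S^c}$ according to $S$ and its complement. By
Theorem~\ref{thm:locate}, $\|\x_{S^c}\|_1\le\eta$. This settles the case
$S=\emptyset$. It also settles the case $n>N$, by \eqref{eq:pars} and
$N<128L$. Otherwise, extending vectors on $S$ by zero, we have
\[
(\bI+\bZ)^{-1}\bb=\x_S+(\bI+\bZ)^{-1}\mathbf G\x_{S^c}
+(\bI+\bZ)^{-1}\boldsymbol\xi .
\]
By Lemma~\ref{lem:system}, both the $1$-norm and the $2$-norm of
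$(\bI+\bZ)^{-1}$ are at most $2$, and
$\|\z-(\bI+\bZ)^{-1}\bb\|_2\le\delta/2$. Hence
$\x-\z=\mathbf e_1+\mathbf e_2$, where $\mathbf e_2$ is supported on $S$ and
\[
\|\mathbf e_1\|_1\le(1+2\cdot5)\eta,\qquad
\|\mathbf e_2\|_2\le(2\sqrt{10}+\tfrac12)\delta\le7\delta .
\]
Step 4 does not increase the error in any component, so both estimates follow.

The algorithm reads at most $2nR=\cO(K\log K)$ samples. Each $\sigma_r$ costs
$\cO(L\log^4n)$ operations. The set $W_r$ is found in $\cO(L\log^2n)$
operations by sorting the points $\sigma_rs\bmod N$ and using binary search.
To multiply a real vector $\mathbf u$ by $\bI+\bZ$, we compute for each $r$ the
sums $\sum_{t\in S}u_t\omega_N^{p\sigma_rt}$, $|p|<2n$, and use them in place
of $\widehat y_{p\sigma_r}$ in \eqref{eq:b}. By (P), such a product, as well as
$\bb$ itself, costs $\cO(Rn\log^2n)=\cO(K\log^3K)$ operations. Since
$\|\bb\|_2\le5\|\x\|_1+4\delta$, we have $I=\cO(\log\Gamma)$.

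For the last assertion note that $\eta=0$, $K\le\max\{2,M\}$ and
$7\delta<T/2$.
\end{proof}

Instead of the threshold, one may also prescribe the number of terms.

\begin{corollary}\label{cor:l1}
Let $1\le M\le N$ and a noise bound $\delta>0$ be given. For $\x\in\R^N_+$, let
$\beta$ be the unknown sum of all but the $M$ largest entries. From
$\cO(M\log N)$ samples one can compute deterministically a vector $\x'$ with
at most $184M$ nonzero entries and
\[
\|\x-\x'\|_1\le33\beta+\cO(M\delta)
\]
in $\cO(M\log^3M\,(\log N+\log^2M+\log\Gamma))$ operations.
\end{corollary}

\begin{proof}
Run Algorithm~\ref{alg:locate}, starting with $T=16\delta$. Whenever
$|S_j|>184M$, double $T$ and repeat level $j$, which uses the same samples
again. As $T$ only grows, $S_j$ still contains all $s$ with $x_s^{(j)}\ge T$.
If $T\ge\beta/M$, then $K\le2M$. The bound $3K$ in Case 1 and the first
inequality in \eqref{eq:rec} then show that no further doubling occurs. So
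there are $\cO(\log\Gamma)$ repetitions, and the final threshold is at most
$\max\{16\delta,2\beta/M\}$. For this threshold,
$\eta\le\beta+MT\le3\beta+16M\delta$. Now apply Algorithm~\ref{alg:values}.
The cost estimates in both theorems used only the sizes of the lists, which
are now $\cO(M)$.
\end{proof}

\begin{remark}
Our stability results concern errors in the data. Rounding errors are not
analyzed here. In particular, the condition number of $\widetilde\bA+T\bI$ can
be of order $\|\x\|_1/T$, which matters for the working precision in (T). The
constants have not been optimized, and we make no claim about practical run
times.
\end{remark}

\section{Lower bounds for the number of samples}

In this section we consider deterministic algorithms that may choose each
sample in dependence on all earlier ones.

For a fixed ratio $T/\delta\ge3$, the number of samples in
Theorem~\ref{thm:noisy} is optimal up to a constant factor. Indeed, suppose
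that $q$ samples yield the conclusion of that theorem for all admissible
vectors of support length at most $m$. Take $\x$ with very large entries on an
interval of length $m$, and answer exactly. If $2q<m$, there is a real vector
of norm $3\delta$ on this interval whose Fourier transform vanishes at all
indices read. Adding it to $\x$ gives an admissible vector with the same
answers, and no output is within $\delta$ of both. Hence $q\ge m/2$. Next, let
$\x$ have a single nonzero entry $T$, and round each sample to the nearest of
$P=\lceil\pi T/\delta\rceil$ equispaced points on the circle of radius $T$.
The error is at most $\delta$. All $N$ positions must be distinguished, so
$q\ge\log_2N/\log_2P$.

We finally show that Theorem~\ref{thm:locate} is nearly optimal even for exact
data. A bound of the same order was proved in \cite{HIKP} for
$\ell_2$-approximation of complex vectors, where a Gaussian tail limits the
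information in each sample. We follow this idea, but need a tail that is
non-negative and has small $\ell_1$-norm.

\begin{theorem}\label{thm:lower}
Let $N\ge4$ and $1\le M,\Lambda\le N$. Suppose that for every $\x\in\R^N_+$
with $\|\x\|_1=2MT$ an algorithm reads at most $q$ exact samples and returns at
most $\Lambda$ indices, including all $k$ with $x_k\ge T$. Then, with an
absolute constant $c>0$,
\[
q\ge c\,\frac{M\log_2(N/(2\Lambda))}{\log_2\log_2N}.
\]
\end{theorem}

\begin{proof}
We may assume $T=1$ and $1\le q\le M\log_2N$, since $q=0$ forces $\Lambda=N$.
As $\widehat x_0=2M$ and $\x$ is real, we may also assume that the algorithm
reads distinct indices in $\{1,\dots,N/2\}$. Put
\[
\lambda:=\ln(8N),\qquad\rho:=\frac M{4\sqrt{q\lambda}} .
\]
For a tuple $H\in\{0,\dots,N-1\}^M$, let $\mathbf u_H$ be the sum of the $M$
corresponding unit vectors. Call $H$ \emph{good} if the real and imaginary
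parts of $(\widehat{\mathbf u}_H)_p$ have modulus at most $\sqrt{2M\lambda}$
for $1\le p\le N/2$. For a uniformly random $H$, each of these $N$ conditions
fails with probability at most $2\e^{-\lambda}$ by Hoeffding's inequality.
Hence at least $N^M/2$ tuples are good.

Fix a good $H$ and run the algorithm with the following random answers. If
the index $p$ is requested, round the real and imaginary parts of
$(\widehat{\mathbf u}_H)_p$ at random to neighboring multiples of $\rho$, such
that the rounding error $\xi_p$ has conditional mean zero. Then
$|\xi_p|\le\sqrt2\rho$, and $\xi_{N/2}$ is real. With $\alpha_p:=2$ for $p<N/2$
and $\alpha_{N/2}:=1$ define
\[
z_t:=\frac1N\Big(M+\sum_{p\text{ requested}}\alpha_p
\operatorname{Re}(\xi_p\,\omega_N^{-pt})\Big),\qquad t=0,\dots,N-1 .
\]
Then $\widehat z_0=M$ and $\widehat z_p=\xi_p$ for all requested $p$. For fixed
$t$, the sum is a martingale with at most $q$ increments, each bounded by
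$2\sqrt2\rho$. Azuma's inequality gives
\[
\mathbb P(z_t<0)\le\exp\Big(-\frac{M^2}{16q\rho^2}\Big)=\frac1{8N}.
\]
So there is an outcome with $\z\in\R^N_+$. Its answers are the exact samples
of $\x:=\mathbf u_H+\z$, and $\|\x\|_1=2M$. The output for these answers
therefore contains all components of $H$.

The real and imaginary part of each answer lie in a set, independent of $H$,
of at most
\[
P:=\frac{2\sqrt{2M\lambda}}\rho+3=8\lambda\sqrt{2q/M}+3=\cO(\log^{3/2}N)
\]
numbers. Thus at most $P^{2q}$ outputs occur, and each of them serves at most
$\Lambda^M$ tuples. We conclude that $P^{2q}\Lambda^M\ge N^M/2$, and the
assertion follows by taking logarithms.
\end{proof}

The vectors in Theorem~\ref{thm:lower} have $K\le2M$. For them,
Algorithm~\ref{alg:locate} returns at most $\Lambda=184M$ indices and reads
$\cO(M\log(N/M))$ samples. For $M\le N/1000$, no deterministic algorithm can
therefore improve on this number by more than a factor $\cO(\log\log N)$.
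Whether this factor can be removed remains open.

\end{document}
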